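# Probabilistic reachable sets for nonlinear predictive control: Sharp limits under a covariance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far covariance-based probabilistic reachable sets for contracting nonlinear systems can be reduced if they must hold for every causal policy. Our lower bounds concern the worst system with a given contraction certificate and assume fewer noise channels than states. First, suppose the weighted noise covariance has effective rank at most four. Then independent noise with time-varying distributions can produce every two-point distribution of the squared error that the mean-square bound permits. In the limit of slow contraction and long time, it can produce every such distribution, with any support. In particular, the radius that Köhler and Zeilinger obtain from the Markov inequality is exactly optimal. On four-dimensional examples, their controller comes arbitrarily close to the permitted violation probability. Then, we show that the threshold four is sharp. Finally, for identically distributed noise, we determine the optimal normalized radius up to an additive constant. It is smaller by a factor that tends to $\sqrt e$ for high probability levels, slow contraction, and long time.

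## I. Introduction

Stochastic model predictive control (SMPC) enforces chance constraints by keeping a nominal trajectory away from the constraint boundary. The margin is given by a probabilistic reachable set (PRS). Köhler and Zeilinger [1] extended indirect-feedback SMPC [2] to nonlinear systems with independent noise of bounded covariance. Since the prediction error now depends on the optimized inputs, their PRS must be valid for every causal policy. They bound the mean-square error with a contraction metric, apply the Markov inequality, and name less conservative sets as future work. In this paper, we determine how much room this construction leaves.

### A. Related work

*Reachable sets with unbounded noise:* Mean-square bounds based on contraction are developed in [1], [3], [4], and the Markov inequality is also used for saturated systems in [5]. For sub-Gaussian noise, much smaller sets are available [6]. For linear systems with i.i.d. regularly varying noise, asymptotically exact margins are derived in [7]. The last two results need tail information that a covariance bound does not provide.

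*Tail bounds under independence:* The mean-square bound in [1] uses independence only through conditional moments, so one may expect that more can be extracted from it. For sums, this is true. Independent non-negative summands satisfy a bound strictly better than the Markov inequality, whose sharp form was conjectured by Samuels [8] and proved in the recent preprint [9]. Strack and Westermann [10] note that the Markov bound is attained once independence is dropped: the increments are rare jumps until the first jump occurs, and constant afterwards. We show that feedback can produce this behaviour from independent noise.

*Large jumps:* Separating large from small increments is a classical technique [11], see [12] for a recent version for vector-valued martingales. Our upper bounds combine it with a stopping argument in the style of Hoffmann-Jørgensen [13].

### B. Contribution

Let $\varepsilon$ be the permitted violation probability. An elementary example shows that the PRS in [1] can fail with probability at least $1-e^{-\varepsilon}$ (Remark 1). This leaves open whether independence yields any gain, what else it implies about the error, and what changes for i.i.d. noise. For systems with fewer noise channels than states, we provide the following answers:

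- If the effective rank $d$ of the noise is at most four, every two-point law compatible with the mean-square bound occurs, and so does every finitely supported law with slightly smaller mean (Thm. 1). The worst-case failure probability is exactly $\varepsilon$.
- The SMPC scheme in [1] can itself generate nearly worst-case inputs (Thm. 2).
- For $d>4$, the worst case falls below $\varepsilon$ by a term proportional to $(1-2/\sqrt d)\varepsilon^2$ as $\varepsilon\to0$ (Thm. 3).
- For i.i.d. noise, the normalized radius $\sqrt{1/\varepsilon}$ can be replaced by $\sqrt{\theta/\varepsilon}+4$, with an explicit and optimal constant $\theta\in[1/e,1]$ (Thm. 4).

*Outline:* After the problem setup (Sec. II), we construct the extremal distributions (Sec. III) and realize them with the SMPC scheme (Sec. IV). We then treat large effective rank (Sec. V) and i.i.d. noise (Sec. VI), followed by a discussion (Sec. VII) and a conclusion (Sec. VIII). The appendix contains two elementary estimates.

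*Notation:* The coordinate vectors are $\mathbf e_i$. We write $\|x\|_M^2=x^\top Mx$ and $a_+=\max\{a,0\}$. Equality in distribution is denoted by $X\sim S$.

## II. Problem formulation

We consider a stochastic system and a nominal system driven by the same input,
$$
\begin{aligned}
x(k+1)&=f(x(k),u(k))+Gw(k),\\
z(k+1)&=f(z(k),u(k)),\qquad z(0)=x(0)=x_0.
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^n$, $w\in\mathbb R^q$, and $G$ has rank $q<n$. The condition on $G$ is only needed for the lower bounds. The input lies in a compact set $\mathbb U$ and follows a causal policy, i.e., $u(k)$ is a measurable function of $w(0),\dots,w(k-1)$. The following two assumptions are those of [1, Thms. 3–4].

**Assumption 1** (Noise). The vectors $w(k)$ are independent and have zero mean, and $\mathbb E[w(k)w(k)^\top]\preceq\Sigma_{\mathrm w}$ with $\Sigma_{\mathrm w}\succ0$.

**Assumption 2** (Contraction). The function $f$ is continuously differentiable. There are $\rho\in(0,1)$ and a smooth metric $M$ such that, for all $x$, $w$, and $u\in\mathbb U$,
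$$
0\prec\underline M\preceq M(x)\preceq\overline M,\qquad M(x+Gw)=M(x),
$$
$$
\partial_xf(x,u)^\top M(f(x,u))\,\partial_xf(x,u)\preceq\rho M(x).
$$

Define $\omega(k)=\overline M^{1/2}Gw(k)$, $C=\overline M^{1/2}G\Sigma_{\mathrm w}G^\top\overline M^{1/2}$, and
$$
\bar w=\operatorname{tr}C,\qquad d=\frac{\operatorname{tr}C}{\lambda_{\max}(C)}\in[1,q],\qquad v_k=\bar w\sum_{i=0}^{k-1}\rho^i .
$$
We call $d$ the *effective rank*. Note that $v_0=0$ and $v_k=\bar w+\rho v_{k-1}$.

Let $V(k)$ be the minimal energy $\int_0^1\|\gamma'\|^2_{M(\gamma)}\mathrm ds$ of a curve $\gamma$ from $z(k)$ to $x(k)$. It is shown in [1] that $\|x(k)-z(k)\|_{\underline M}^2\le V(k)$ and $\mathbb E[V(k)]\le v_k$. Hence, for a level $p=1-\varepsilon\in(0,1)$,
$$
\Pr[x(k)-z(k)\in\mathbb D_k]\ge p,\qquad \mathbb D_k=\{x\mid\|x\|^2_{\underline M}\le v_k/\varepsilon\}.\tag{2}
$$

We fix the data $(\rho,\overline M,G,\Sigma_{\mathrm w})$ and study, for $k\ge1$,
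$$
\Phi_k(\varepsilon):=\sup\Pr[V(k)\ge v_k/\varepsilon]\le\varepsilon .
$$
The supremum is over all systems, metrics, noise distributions, and causal policies that satisfy Assumptions 1–2 with these data.

One system suffices for all lower bounds on $\Phi_k$. Choose coordinates in which $\overline M=I$ and $C=\operatorname{diag}(\lambda_1,\dots,\lambda_q,0,\dots,0)$, with $\lambda_1$ maximal. The *reflection system* is
$$
f(x,u)=\sqrt\rho\,(I-2uu^\top)x,\qquad\|u\|\le1,\qquad x_0=0.\tag{3}
$$
It satisfies Assumption 2 with $M=\underline M=I$, and it has $z\equiv0$ and $V(k)=\|x(k)\|^2$. A suitable input makes $f(x,u)$ equal to any given vector of norm $\sqrt\rho\|x\|$. Since $G$ has full column rank, every zero-mean vector $\omega$ with covariance at most $C$ corresponds to an admissible $w$.

With independent fair signs $\sigma_i$, we set
$$
\zeta=\sum_{i=2}^q\sigma_i\sqrt{\lambda_i/\lambda_1}\,\mathbf e_i,\qquad U=(\sigma_1\mathbf e_1+\zeta)/\sqrt d .
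$$
Then $\|\zeta\|^2=d-1$, and $U$ is a symmetric unit vector with covariance $C/\bar w$. Both are orthogonal to $\mathbf e_n$. We use independent copies at different times.

**Remark 1** (Elementary lower bound). If the policy aligns $f(x,u)$ with $\mathbf e_n$, then
$$
V(k)=\sum_{j=0}^{k-1}\rho^{k-1-j}\|\omega(j)\|^2.\tag{4}
$$
Let $c_j=\rho^{k-1-j}\bar w/v_k$, so that $\sum_jc_j=1$. Taking $\omega(j)$ to be a random multiple of $U$, we can make the $j$-th term equal to $v_k/\varepsilon$ with probability $c_j\varepsilon$ and zero otherwise. Thus $\Phi_k(\varepsilon)\ge1-\prod_j(1-c_j\varepsilon)\ge1-e^{-\varepsilon}$.

## III. Attainable error distributions

In this section, we prescribe the law of $V(k)$ and construct the noise and the policy backwards in time. The construction uses a rare jump that increases the norm of a small state but moves a large state along its sphere.

For $\Delta>0$, $\nu\in(0,1)$, and an independent Bernoulli variable $B$ with mean $\nu$, define
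$$
Z=Bh\big(\mathbf e_1+\sqrt{1-\nu}\,\zeta\big),\qquad h=\sqrt{\frac{\Delta}{1+(d-1)(1-\nu)}}.\tag{5}
$$
Then $\|Z\|^2=B\Delta$ and $\mathbb E[Z]=\nu h\mathbf e_1$. The covariance of $Z$ is $t(\nu)C/\bar w$, where
$$
t(\nu)=d\,\nu(1-\nu)h^2 .\tag{6}
$$
The following lemma performs one backward step.

**Lemma 1.** Let $d\le4$. Let $S\ge0$ take finitely many values, and suppose $\bar t:=\min\{\bar w,\mathbb E[S]\}>0$. Then there are $t\in(0,\bar t]$ and independent, finitely supported $Y,W\in\mathbb R^n$ such that:

1. $\mathbb E[W]=0$, $\mathbb E[WW^\top]=tC/\bar w$, and $\|Y+W\|^2\sim S$;
2. $Y$ takes no more values than $S$, and these values have distinct norms;
3. either $t=\bar t$, or $S$ takes at least three values and $Y$ takes fewer values than $S$.

*Proof.* Let $S$ take the values $s_0<s_1<\cdots$ with positive probabilities $p_0,p_1,\dots$. If $S$ is not constant, set $\Delta=s_1-s_0$ and $\delta=p_1/(p_0+p_1)$.

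**Part I: Main construction.** Suppose $S$ is not constant. Take $\nu\in(0,\delta]$ and $Z$ from (5), and define
$$
P_0=\sqrt{s_0}\,\mathbf e_n,\qquad P_i=-\frac{\Delta}{2h}\mathbf e_1+\sqrt{s_i-\frac{\Delta^2}{4h^2}}\;\mathbf e_n,\quad i\ge1 .
$$
The root is real because $\Delta\le dh^2\le4h^2$ and $\Delta\le s_i$. Expanding the squares yields
$$
\|P_0+Z\|^2=s_0+B\Delta,\qquad\|P_i+Z\|^2=s_i,\quad i\ge1.\tag{7}
$$
Let $P$ be independent of $Z$ and take the values $P_0,P_1,P_2,\dots$ with probabilities
$$
\frac{p_0}{1-\nu},\qquad p_1-\frac{\nu p_0}{1-\nu},\qquad p_2,\ \dots
$$
The second number is non-negative, and it vanishes for $\nu=\delta$. By (7), $\|P+Z\|^2\sim S$.

Set $W=Z-\mathbb E[Z]$ and $Y=P+\mathbb E[Z]$. Then item 1 holds with $t=t(\nu)$. Moreover, $\|P_i+\mathbb E[Z]\|^2=\mathbb E\|P_i+Z\|^2-t$, which equals $s_0+\nu\Delta-t$ for $i=0$ and $s_i-t$ otherwise. This proves item 2.

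If $t(\delta)\ge\bar t$, continuity and $t(0+)=0$ provide $\nu\in(0,\delta]$ with $t(\nu)=\bar t$. If $t(\delta)<\bar t$ and $S$ takes at least three values, choose $\nu=\delta$. Item 3 holds in both cases.

**Part II: Remaining cases.** Now $S$ is constant, or it takes two values and $t(\delta)<\bar t$. We use $t=\bar t$ and a constant $Y$.

If $t\ge\mathbb E[S]-s_0$, which includes constant $S$, then $y:=\mathbb E[S]-t\in[0,s_0]$. Take $Y=\sqrt y\,\mathbf e_n$ and $W=\sqrt{S-y}\,U$, with $U$ independent of $S$.

Otherwise, $t(\delta)<t<\delta\Delta$. Let $B$ be Bernoulli with mean $\delta$, and set
$$
Z'=B\Big(\sigma g\,\mathbf e_1+\sqrt{\tfrac{t}{d\delta}}\,\zeta\Big),\qquad g=\sqrt{\Delta-\tfrac{(d-1)t}{d\delta}},
$$
where $\sigma$ is an independent sign with $\delta g\,\mathbb E[\sigma]=\sqrt{\delta\Delta-t}$. Such a sign exists because $\delta\Delta-t\le\delta^2g^2$ is equivalent to $t\ge t(\delta)$. The first coordinate of $Z'$ has variance $\delta g^2-\delta\Delta+t=t/d$, so $Z'$ has covariance $tC/\bar w$. Since $\|Z'\|^2=B\Delta$, we can take $W=Z'-\mathbb E[Z']$ and $Y=\sqrt{s_0}\,\mathbf e_n+\mathbb E[Z']$. ∎

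The following theorem is our main result.

**Theorem 1.** Let $d\le4$, $k\ge0$, and $m\ge2$. Let $S\ge0$ take at most $m$ values and satisfy
$$
\mathbb E[S]\le v_k-v_{m-2}.
$$
Then there are finitely supported noise distributions satisfying Assumption 1 and a time-varying state feedback such that system (3) satisfies $V(k)\sim S$. In particular,
$$
\Phi_k(\varepsilon)=\varepsilon\qquad\text{for all }k\ge1,\ \varepsilon\in(0,1).\tag{8}
$$

*Proof.* We use induction over $k$, simultaneously for all $m$. The law $S=0$ is realized by zero noise at any time, which also covers $k=0$. Otherwise, apply Lemma 1 and set $S'=\|Y\|^2/\rho$. Then $\mathbb E[S']=(\mathbb E[S]-t)/\rho$, and there are three cases:

- If $t=\mathbb E[S]$, then $S'=0$.
- If $t=\bar w$, then $S'$ takes at most $m$ values and $\mathbb E[S']\le v_{k-1}-v_{m-2}/\rho\le v_{k-1}-v_{m-2}$.
- Otherwise, $m\ge3$, $S'$ takes at most $m-1$ values, and $\mathbb E[S']\le(v_k-v_{m-2})/\rho=v_{k-1}-v_{m-3}$.

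In each case, we can arrange $\|x(k-1)\|^2\sim S'$. Choose $u(k-1)$ such that $f(x(k-1),u(k-1))$ is the unique value of $Y$ with norm $\sqrt\rho\|x(k-1)\|$. This vector has the law of $Y$. Drawing $\omega(k-1)\sim W$ independently of the past gives $\|x(k)\|^2\sim S$.

For (8), take $m=2$, and let $S=v_k/\varepsilon$ with probability $\varepsilon$ and $S=0$ otherwise. ∎

Thus, no smaller radius is valid in (2) for system (3). The following corollary shows that a different shape also offers little if the contraction is slow.

**Corollary 1.** Let $d\le4$ and $k\ge2$, and consider system (3).

a) Every law on $\mathbb R^n$ with $m\ge2$ atoms of distinct norms and second moment at most $v_k-v_{m-1}$ is the law of $x(k)$ for some admissible noise and policy.

b) Suppose a closed set $\mathbb D$ satisfies $\Pr[x(k)-z(k)\in\mathbb D]\ge1-\varepsilon$ for all admissible noise distributions and policies. Then $\mathbb D\supseteq\{x\mid\|x\|^2\le\rho v_{k-1}/\varepsilon\}$.

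c) As $\rho\to1$ and $k\to\infty$, every law on $\mathbb R^n$ with second moment at most one is a weak limit of attainable laws of $x(k)/\sqrt{v_k}$.

*Proof.* **a)** Since $v_k-v_{m-1}=\rho(v_{k-1}-v_{m-2})$, Theorem 1 gives $\sqrt\rho\|x(k-1)\|$ the law of the desired norm. Map each state to the atom with this norm and take $w(k-1)=0$.

**b)** Let $0<\|y\|^2<\rho v_{k-1}/\varepsilon$. By a) with the atoms $0$ and $y$, we can arrange $\Pr[x(k)=y]>\varepsilon$. Hence $y\in\mathbb D$, and the claim follows by taking the closure.

**c)** Finitely supported laws with distinct norms and second moment below one are weakly dense in this class. For fixed $m$, we have $v_{m-1}/v_k\to0$. ∎

## IV. Closed-loop constraint violation

The policy in Theorem 1 is adversarial, whereas an SMPC scheme minimizes a cost. We next show that this difference does not help.

At time $k$, the scheme in [1, Alg. 1] minimizes a quadratic cost along the noise-free prediction from $x(k)$ over a horizon $N$. The noise-free prediction from $z(k)$ must lie in the Pontryagin differences $\mathbb X\ominus\mathbb D_{k+i}$ and end in a terminal set $\mathbb X_{\mathrm f}$. For $M=I$ and the stage cost $\|x\|^2+R_{\mathrm u}u^2$, the design in [1, Prop. 2] uses the terminal cost $\|x\|^2/(1-\rho)$. The set $\mathbb X_{\mathrm f}$ is the largest centred ball contained in all tightened sets. By [1, Thm. 2], initial feasibility implies $\Pr[x(k)\notin\mathbb X]\le\varepsilon$ for all $k$.

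**Theorem 2.** Let $\rho,\varepsilon\in(0,1)$, $N\ge1$, and $\eta>0$. There is a smooth Lipschitz system with four states, one input, and one noise channel that satisfies Assumption 2 with $M=I$ and has the following property. For a suitable ball $\mathbb X$, weight $R_{\mathrm u}>0$, initial state, and noise satisfying Assumption 1, the scheme is initially feasible and
$$
\sup_k\Pr[x(k)\notin\mathbb X]>\varepsilon-\eta .
$$

*Proof.* **Reference trajectories:** Let $\bar w=1$ and $b=\sqrt{v_\infty/\varepsilon}+a$ with $a>0$. Write $\tilde v_k$ for $v_k$ computed with a rate $\tilde\rho<\rho$. Choose $a$, $\tilde\rho$, and $k$ such that
$$
\delta:=\tilde v_k/(b+a)^2>\varepsilon-\eta .
$$
Theorem 1 with $n=2$, $q=1$, and rate $\tilde\rho$ yields finitely many planar trajectories $\xi^\star(0),\dots,\xi^\star(k)$ with $\Pr[\|\xi^\star(k)\|=b+a]=\delta$. In the plane, each required reflection of a state can be replaced by a rotation $O(u)$ through the angle $\pi u$, with $u\in\mathbb U=[-1,1]$. We use this noise up to time $k-1$ and zero noise afterwards.

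**System:** With $x=(\xi,x_3,x_4)$ and $x_0=(0,a/2,0)$, consider
$$
\begin{aligned}
\xi^+&=\sqrt{\tilde\rho}\,O(u)\operatorname{sat}(\xi)+\mathbf e_1w,\\
x_3^+&=\sqrt{\tilde\rho}\,x_3,\\
x_4^+&=\kappa\,(u-\mu(\xi,x_3)).
\end{aligned}
$$
Here $\operatorname{sat}$ is a smooth, bounded, radial, 1-Lipschitz map that is the identity on a ball containing the reference trajectories. The state $x_3\neq0$ encodes time. Hence there is a smooth, compactly supported $\mu:\mathbb R^3\to[-1,1]$ with $\mu(0)=0$ that reproduces the reference inputs.

Choose $\kappa\in(0,a/4]$ with $\tilde\rho+\kappa^2\sup\|\nabla\mu\|^2\le\rho$. Then $\|\partial_xf\|^2\le\rho$, $f$ is Lipschitz, and $f(0,0)=0$.

Let $\mathbb X$ be the centred ball of radius $b$. If it is described by a Huber function of $\|x\|$ that is affine for $\|x\|\ge a$, the tightening formula in [1, Prop. 1] returns exactly $\mathbb X\ominus\mathbb D_j$. The set $\mathbb X_{\mathrm f}$ has radius $a$.

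**Closed loop:** Every nominal state has $\xi=0$ and $|x_3|,|x_4|\le a/2$. It therefore lies in $\mathbb X_{\mathrm f}$, so all input sequences are feasible at all times.

In the cost, the predicted values of $\|\xi\|$ and $x_3$ do not depend on the inputs. Following $\mu$ sets all future values of $x_4$ to zero, at an input cost of at most $NR_{\mathrm u}$. The next value of $x_4$ has weight at least one. Thus, every minimizer satisfies
$$
\kappa^2\big(u(j)-\mu(\xi(j),x_3(j))\big)^2\le NR_{\mathrm u}.
$$
By continuity, $\xi(k)\to\xi^\star(k)$ as $R_{\mathrm u}\to0$ for each of the finitely many noise sequences. For small $R_{\mathrm u}$, this gives $\Pr[\|x(k)\|>b]\ge\delta$. ∎

## V. The threshold in the effective rank

A jump of length $r$ between two points on a sphere of radius $r$ has radial component $r/2$. A quarter of its energy thus lies in one direction, which explains the condition $d\le4$. In this section, we show that the condition is necessary.

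We first extract a pathwise bound from the argument in [1, Thm. 3]. For fixed $k$ and a scale $v>0$, define
$$
W_j=\sqrt{\rho^{k-1-j}/v}\;\omega(j),\qquad t_j=\rho^{k-1-j}\bar w/v,\qquad 0\le j<k.\tag{9}
$$
The covariance of $W_j$ has trace at most $t_j$ and largest eigenvalue at most $t_j/d$. Let $\mathcal F_j$ be generated by $w(0),\dots,w(j-1)$. We regard $\mathbb R^n$ as a subspace of $\mathbb R^{n+1}$.

**Lemma 2.** Let Assumptions 1–2 hold. For every causal policy, there are $\mathcal F_j$-measurable $R_j\ge0$ and $y_j\in\mathbb R^{n+1}$ with
$$
R_0=0,\qquad\|y_j\|=R_j,\qquad R_{j+1}=\|y_j+W_j\|,\qquad V(k)\le vR_k^2 .
$$
In particular, $R_j^2$ is a submartingale with $\mathbb E[R_j^2]\le\sum_{i<j}t_i$.

*Proof.* Let $\gamma$ be a minimizing curve from $z(j)$ to $x(j)$. The curve $f(\gamma(s),u(j))+sGw(j)$ connects $z(j+1)$ to $x(j+1)$. The metric along it is $M_s=M(f(\gamma(s),u(j)))$, which does not depend on $w(j)$. Expanding its energy gives
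$$
V(j+1)\le\rho V(j)+2a_j^\top\omega(j)+\|\omega(j)\|^2,
$$
where $a_j=\overline M^{-1/2}\int_0^1M_s\,\partial_xf\,\gamma'\,\mathrm ds$. From $M_s\preceq\overline M$, Jensen's inequality, and contraction, we obtain $\|a_j\|^2\le\rho V(j)$.

The vectors that satisfy both inequalities for all values of $w(j)$ form a non-empty compact convex set, with closed graph in $(x(j),z(j),u(j))$. Replacing $a_j$ by the element of least norm makes it measurable.

Set $b_j=\sqrt{\rho^{k-1-j}/v}\,a_j$ and $R_{j+1}^2=R_j^2+2b_j^\top W_j+\|W_j\|^2$. By induction, $R_j^2\ge\rho^{k-j}V(j)/v$ for $j\le k$, and hence $R_j\ge\|b_j\|$ for $j<k$. The claim holds with $y_j=\big(b_j,\sqrt{R_j^2-\|b_j\|^2}\big)$. ∎

**Theorem 3.** Let $d>4$ and fix $k\ge2$. With $c_j$ from Remark 1, as $\varepsilon\to0$,
$$
\Phi_k(\varepsilon)=\varepsilon-\Big(1-\frac2{\sqrt d}\Big)\varepsilon^2\sum_{i<j}c_ic_j+o(\varepsilon^2).
$$
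Together with Theorem 1, this shows that for $k\ge2$, the identity $\Phi_k(\varepsilon)=\varepsilon$ holds for all $\varepsilon\in(0,1)$ if and only if $d\le4$.

*Proof.* We use (9) with $v=v_k/\varepsilon$, so that $t_j=c_j\varepsilon$. The loss in the Markov inequality is measured by $\chi(s)=s-\mathbf 1_{\{s\ge1\}}$, which satisfies $\chi(s)\ge(s-1)_+$ for $s\ge0$.

**Part I: Upper bound.** All error terms in this part are uniform over systems, noise, and policies. Since $\sum_{i<j}c_ic_j<1/2$, we may assume that $\Pr[R_k\ge1]\ge\varepsilon-\varepsilon^2$.

Set $\eta=\varepsilon^{1/3}$ and $A_j=\{\|W_j\|\ge1-k\eta\}$. Note that $R_k\le\sum_j\|W_j\|$. If $R_k\ge1$ and no $A_j$ occurs, then one increment has norm at least $1/k$ and another has norm above $\eta$. By independence, this has probability at most $k^2\varepsilon^2/\eta^2=o(\varepsilon)$. Hence $\sum_j\Pr[A_j]\ge\varepsilon-o(\varepsilon)$. Since also $\Pr[A_j]\le t_j/(1-k\eta)^2$, we obtain
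$$
\Pr[A_j]=t_j(1+o(1))\quad\text{for every }j.
$$
Let $\mu_j=\mathbb E[W_j\mid A_j]$. The Cauchy–Schwarz inequality in the direction of $\mu_j$ gives
$$
\|\mu_j\|^2\le\frac{t_j}{d\,\Pr[A_j]}=\frac1d+o(1).
$$

For $i<j$, let $E_{ij}$ be the event that $A_i$ and $A_j$ occur and all other increments have norm at most $\eta$. For small $\varepsilon$, these events are disjoint, and $\Pr[E_{ij}]=t_it_j(1+o(1))$. On $E_{ij}$, the triangle inequality yields $R_j\ge1-2k\eta$ and $R_{j+1}\le R_k+k\eta$. The noise vectors remain independent given $E_{ij}$, so
$$
\mathbb E[R_{j+1}^2\mid E_{ij},\mathcal F_j]\ge R_j^2-2\|\mu_j\|R_j+(1-k\eta)^2\ge2-\frac2{\sqrt d}-o(1).
$$
The last step uses that $s^2-2\|\mu_j\|s$ increases for $s\ge\|\mu_j\|$. By Minkowski's inequality, the final bound also holds for $\mathbb E[R_k^2\mid E_{ij}]$. Therefore,
$$
\varepsilon-\Pr[R_k\ge1]\ge\mathbb E[\chi(R_k^2)]\ge\Big(1-\frac2{\sqrt d}-o(1)\Big)\sum_{i<j}t_it_j .
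$$

**Part II: Lower bound.** For system (3), the scaled state $X_j=\sqrt{\rho^{k-j}/v}\,x(j)$ satisfies $X_{j+1}=Y_j+W_j$. The policy can choose any $Y_j$ with $\|Y_j\|=\|X_j\|$.

Set $\alpha_k=0$ and $\beta_k=1$. For $j=k-1,\dots,1$, take $Z_j$ and $h_j$ from (5) with $\Delta=\beta_{j+1}-\alpha_{j+1}$ and the smallest solution $\nu_j$ of $t(\nu_j)=t_j$. Define
$$
W_j=Z_j-\nu_jh_j\mathbf e_1,\qquad\alpha_j=\alpha_{j+1}+\nu_j^2h_j^2,\qquad\sqrt{\beta_j}=\sqrt{\beta_{j+1}}-\nu_jh_j .
$$
By (6), this is well defined for small $\varepsilon$, with
$$
\nu_j=t_j(1+o(1)),\qquad h_j\to1/\sqrt d,\qquad\alpha_j=O(\varepsilon^2),\qquad\beta_j\to1 .
$$
Finally, let $W_0=\sqrt{S_0}\,U$, where $S_0\in\{\alpha_1,\beta_1\}$ has mean $t_0$.

We call the independent events $\{S_0=\beta_1\}$ and $\{Z_j\ne0\}$ jumps. The jump at time $j$ has probability $t_j(1+o(1))$. For $j\ge1$, choose $Y_j=\nu_jh_j\mathbf e_1+\sqrt{\alpha_{j+1}}\,\mathbf e_n$ if no jump has occurred before time $j$, and $Y_j=-\|X_j\|\mathbf e_1$ otherwise.

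Then $\|X_k\|^2$ equals $0$ after no jump, $1$ after one jump, and $2-2/\sqrt d+o(1)>1$ after two jumps. More jumps have probability $O(\varepsilon^3)$, and $\|X_k\|$ is uniformly bounded. Since $\mathbb E\|X_k\|^2=\varepsilon$,
$$
\varepsilon-\Pr[\|X_k\|\ge1]=\mathbb E[\chi(\|X_k\|^2)]=\Big(1-\frac2{\sqrt d}+o(1)\Big)\sum_{i<j}t_it_j .\qquad∎
$$

**Remark 2** (Linear systems). For linear dynamics and a constant metric, the scaled error is a sum of independent vectors with second moments at most $t_j$. Applying Part I to these vectors gives $\|\mu_j\|\le1+o(1)$ and a loss of at least
$$
\sum_{i<j}t_it_j(1+2\mu_i^\top\mu_j)-o(\varepsilon^2)\ge\frac{\varepsilon^2}{2}\Big(1-3\sum_jc_j^2\Big)-o(\varepsilon^2),
$$
where we used $\|\sum_jt_j\mu_j\|^2\ge0$. The coefficient is positive for $\rho>1/2$ and large $k$. Thus, (8) fails within the class of linear systems, even for scalar noise.

## VI. Identically distributed noise

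The noise in Theorem 1 is tuned to one time instant, with early jumps enlarged to compensate for the contraction. With i.i.d. noise, a jump of a given size is wastefully large if it occurs late and too small if it occurs early. This loss is quantified by
$$
\theta_k=\frac{\max_{1\le J\le k}J\rho^{J-1}}{\sum_{i=0}^{k-1}\rho^i},\qquad k\in\{1,2,\dots,\infty\},
$$
where $J$ is an integer. We have $\theta_k\in[1/e,1]$, and $\theta_\infty\to1/e$ as $\rho\to1$ (App. A).

The following lemma bounds the tail of the error by the tails of single increments, uniformly in the dimension, the time, and the policy.

**Lemma 3.** Let Assumptions 1–2 hold, and let $v\ge v_k$ and $r\ge10$. With (9), set $H_k(s)=\sum_{j<k}\Pr[\|W_j\|>s]$. Let $L\in[1,3r/4]$ be a random variable with $\Pr[L>s]=s^{-2}$ for $1\le s<3r/4$. Then every causal policy satisfies
$$
\Pr[V(k)\ge r^2v]\le\mathbb E[H_k(r-L)]+\frac12\Big(\frac8{3r}\Big)^4 .\tag{10}
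$$

*Proof.* We bound $\Pr[R_k\ge r]$, using Lemma 2 and $\sum_jt_j\le1$. Let $\Pi$ be the projection onto the centred ball of radius $c\ge0$. Then $(R_{j+1}-c)_+\le\|y_j-\Pi y_j+W_j\|$ and $\|y_j-\Pi y_j\|=(R_j-c)_+$. Squaring and iterating gives, for any $\mathcal F_l$-measurable $c\ge0$,
$$
\mathbb E[(R_k-c)_+^2\mid\mathcal F_l]\le(R_l-c)_+^2+\sum_{j\ge l}t_j.\tag{11}
$$

**Large increments:** Apply (11) with $l=j+1$ and $c=\|W_j\|$. Since $(R_{j+1}-\|W_j\|)_+\le R_j$ and $R_j$ is independent of $W_j$,
$$
\mathbb E[(R_k-\|W_j\|)_+^2\mid W_j]\le1 .
$$
The conditional Markov inequality yields
$$
\begin{aligned}
\Pr[R_k\ge r,\ \|W_j\|>r/4]&\le\mathbb E\big[\min\{1,(r-\|W_j\|)_+^{-2}\}\,\mathbf 1_{\{\|W_j\|>r/4\}}\big]\\
&=\Pr[\|W_j\|>r-L],
\end{aligned}
$$
with $L$ independent of $W_j$. Summing over $j$ gives the first term in (10).

**Small increments:** Let $\ell=3r/8$, and let $\tau$ be the first time with $R_\tau\ge\ell$. If $R_k\ge r$ and all increments have norm at most $r/4$, then $\tau\le k$ and $R_\tau\le\ell+r/4=r-\ell$. By (11) with $c=r-\ell$ and Doob's maximal inequality, this event has probability at most
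$$
\frac1{\ell^2}\,\mathbb E\Big[\sum_{j\ge\tau}t_j\Big]=\frac1{\ell^2}\sum_jt_j\Pr[\tau\le j]\le\frac1{\ell^4}\sum_{i<j}t_it_j\le\frac1{2\ell^4}.\qquad∎
$$

**Theorem 4.** Let Assumptions 1–2 hold, and let $r>4$.

a) For every $k\ge1$, the supremum over systems, causal policies, and i.i.d. noise satisfies
$$
\frac{\theta_k}{r^2+\theta_k}\le\sup\Pr[V(k)\ge r^2v_k]\le\frac{\theta_k}{(r-4)^2}.\tag{12}
$$

b) Without identical distributions, every causal policy and every $T\ge1$ satisfy
$$
\frac1T\sum_{k=1}^T\Pr[V(k)\ge r^2v_\infty]\le\frac{\theta_\infty}{(r-4)^2}.
$$
For system (3), the limit inferior of the left side can be at least $\theta_\infty/(r^2+\theta_\infty)$.

*Proof.* **Upper bounds:** Write $\theta$ for $\theta_k$ in a) and for $\theta_\infty$ in b). If $r\le10$, the Markov inequality suffices, because $(1-4/r)^2\le0.36<1/e\le\theta$.

Let $r\ge10$. For a fixed vector $\omega$, let $J$ be the number of indices $0\le i<k$ with $\rho^i\|\omega\|^2>s^2v_k$. If $J\ge1$, then $\rho^{J-1}\|\omega\|^2>s^2v_k$. Hence
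$$
J\le\frac{J\rho^{J-1}\|\omega\|^2}{s^2v_k}\le\frac{\theta_k\|\omega\|^2}{s^2\bar w},\tag{13}
$$
which also holds for $k=\infty$.

In a), take $v=v_k$. Identical distributions give $H_k(s)=\mathbb E[J]\le\theta/s^2$. In b), take $v=v_\infty$, exchange the sums over $k$ and $j$, and apply (13) with $k=\infty$ to each $\omega(j)$. This gives $\frac1T\sum_{k=1}^TH_k(s)\le\theta/s^2$. In both cases, Lemma 3 and $\theta\ge1/e$ yield the bound
$$
\theta\left(\mathbb E[(r-L)^{-2}]+\frac e2\Big(\frac8{3r}\Big)^4\right)\le\frac{\theta}{(r-4)^2},\tag{14}
$$
where the inequality is verified in Appendix B.

**Lower bounds:** Use the policy from Remark 1. Let $J$ attain the maximum in $\theta_k$, and set $\nu=\theta_k/(Jr^2)$. Take i.i.d. noise $\omega=B\sqrt{\bar w/\nu}\,U$, where $B$ is Bernoulli with mean $\nu$. By (4), a jump in the last $J$ steps implies $V(k)\ge\rho^{J-1}\bar w/\nu=r^2v_k$. This has probability
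$$
1-(1-\nu)^J\ge1-e^{-\theta_k/r^2}\ge\frac{\theta_k}{r^2+\theta_k}.
$$
For b), the same construction with $\theta_\infty$ and $v_\infty$ applies at every time $k\ge J$. ∎

For i.i.d. noise, (2) therefore remains valid with
$$
\mathbb D_k=\Big\{x\ \Big|\ \|x\|_{\underline M}\le\sqrt{v_k}\,\min\big\{\sqrt{1/\varepsilon},\ \sqrt{\theta_k/\varepsilon}+4\big\}\Big\}.\tag{15}
$$
These sets hold for every causal policy, so they can be used in [1, Thm. 2] at no additional online cost. The construction for the lower bound only needs $r\ge1$, and the noise $\omega=\sqrt{\bar w}\,U$ gives $V(k)=v_k$. Hence no normalized radius below $\sqrt{\theta_kp/\varepsilon}$ is valid for all systems.

## VII. Discussion

*Interpretation:* For $d\le4$, the chance constraint guarantee in [1] is sharp at any prescribed time. At high probability levels, it cannot be sharp at most times. Since $v_k\to v_\infty$, Theorem 4b) shows that for $\varepsilon<1/16$ the unmodified scheme satisfies
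$$
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\Pr[x(k)\notin\mathbb X]\le\frac{\theta_\infty\,\varepsilon}{(1-4\sqrt\varepsilon)^2}.
$$

*Example:* The numerical study in [1] has six states, three noise channels, and $\rho\approx0.995$. Thus $d\le3$, and no argument based only on the contraction certificate and Assumption 1 can reduce its radius. By Corollary 1b), other shapes can save at most about $0.25\%$ in any direction in steady state. If the noise is known to be i.i.d., then $\theta_\infty\approx0.369$ gives the following steady-state radii in units of $\sqrt{v_\infty}$.

| $p$ | Radius in [1] | Radius (15) | Lower bound for i.i.d. noise |
|---|---|---|---|
| 0.95 | 4.5 | 4.5 | 2.6 |
| 0.999 | 31.6 | 23.2 | 19.2 |
| 0.9999 | 100 | 64.7 | 60.7 |

*Limitations:* The lower bounds concern the worst system with a given certificate, and a particular plant may admit much smaller sets. They apply to sets of the form $z(k)\oplus\mathbb D_k$, as used by the tractable scheme in [1], and not to general input-dependent sets. They are attained with constant metrics and do not address the loss from replacing $M(x)$ by $\underline M$. Finally, (15) gives no improvement for $p\le0.99$, where the optimal radius for i.i.d. noise remains open.

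## VIII. Conclusion

For effective rank at most four and fewer noise channels than states, feedback can make the Markov inequality exact despite independent noise. The PRS radius in [1] is then optimal in the worst case, and the threshold four cannot be increased. Identical distributions allow a reduction by the sharp asymptotic factor $\sqrt{\theta_k}$ at high probability levels. A natural next step is to obtain such a reduction at moderate levels.

## Appendix

### A. Bounds on $\theta_k$

Since $J\rho^{J-1}\le\sum_{i<J}\rho^i$, we have $\theta_k\le1$. Let $J=\lfloor1/(1-\rho)\rfloor$, so that $1-1/J\le\rho<J/(J+1)$. Comparing consecutive terms shows that this $J$ maximizes $J\rho^{J-1}$ over all positive integers. Thus $\theta_\infty=J(1-\rho)\rho^{J-1}$. This expression decreases in $\rho$ on the stated interval, so
$$
1/e<\big(J/(J+1)\big)^J\le\theta_\infty\le(1-1/J)^{J-1},
$$
with $0^0=1$. Both bounds tend to $1/e$ as $\rho\to1$. If $k\ge J$, then $\theta_k\ge\theta_\infty$. If $k<J$, then $\theta_k\ge\rho^{k-1}\ge(1-1/J)^{J-1}\ge1/e$.

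### B. Proof of inequality (14)

Let $r\ge10$. Integration by parts gives
$$
\begin{aligned}
\mathbb E[(r-L)^{-2}]&=\frac1{(r-1)^2}+\int_1^{3r/4}\frac{2\,\mathrm ds}{s^2(r-s)^3}\\
&=\frac1{(r-1)^2}+\frac{2\,(F(3/4)-F(1/r))}{r^4},
\end{aligned}
$$
where
$$
F(y)=-\frac1y+3\ln\frac y{1-y}+\frac2{1-y}+\frac1{2(1-y)^2}.
$$
We have $F(3/4)\le18$ and $F(1/r)\ge-r-3\ln(r-1)+5/2$. Moreover, $\frac e2(8/3)^4\le69$, and the tangent at $r=10$ gives $6\ln(r-1)\le7+2r/3$. The bracket in (14) is therefore at most
$$
(r-1)^{-2}+(8r/3+107)/r^4 .
$$
On the other hand, an expansion in powers of $1/r$ has positive coefficients and yields
$$
r^4\big((r-4)^{-2}-(r-1)^{-2}\big)\ge6r+45+252/r+1275/r^2 .
$$
It remains to check that $10r/3+252/r+1275/r^2\ge62$. The first two terms sum to at least $2\sqrt{840}>57$, and to more than $62$ for $r\ge15$. For $r\le15$, the third term exceeds $5$. ∎
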